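# Critical Depth of Uncontrollable Modes in $k$-distant Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A $k$-distant tree can be uncontrollable even when every vertex of its spine is a leader. The eigenvalue responsible is then a totally positive algebraic unit. We define the *critical depth* of such a unit as the least $k$ for which this happens. It is also the least $k$ for which the unit is a multiple Laplacian eigenvalue of a $k$-distant tree. We prove that every totally positive unit of degree $d$ has critical depth at most $\max\{\lceil d/2\rceil+2,\,28\}$, and that for every $d\ge3$ some such unit has critical depth at least $\lceil d/2\rceil+2$. Hence the largest critical depth in degree $d$ is exactly $\lceil d/2\rceil+2$ for all $d\ge51$. The lower bound comes from a differential equation that all branches satisfy modulo 2. The upper bound comes from a local–global principle.

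## 1. Introduction

A leader–follower network is uncontrollable when some Laplacian eigenvector vanishes at all leaders. Dai [1] studied the supports of such eigenvectors in $k$-distant trees and used them to select leaders in lobsters. All the supports found there belong to the eigenvalues $1$ and $(3\pm\sqrt5)/2$. Deeper branches can hide other eigenvalues, so it is natural to reverse the problem. Given an eigenvalue, how far from its spine must a tree reach in order to hide that eigenvalue from leaders on the spine?

### 1.1 Graphical Model and Notations

All trees are finite and unweighted, and $\boldsymbol L$ denotes the Laplacian. A tree is *$k$-distant* if it has a longest path, called its *spine*, such that every vertex is within distance $k$ of this path. Caterpillars are 1-distant and lobsters are 2-distant.

A *branch* is a component left after deleting the spine, rooted at its vertex adjacent to the spine. It has at most $k$ levels, counting the root as one level. For a tree $B$ with root $r$, put $\boldsymbol L_B=\boldsymbol L(B)+\boldsymbol e_r\boldsymbol e_r^T$. When $B$ is a branch, this is the principal submatrix of $\boldsymbol L$ on $B$.

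Following [1], a vertex set $S$ is a *critical set* (CS) induced by $\lambda$ if some $\lambda$-eigenvector vanishes outside $S$. It is a *perfect critical set* (PCS) if it is exactly the support of such an eigenvector. An inclusion-minimal PCS is an MPCS.

A *totally positive unit* is an algebraic integer whose conjugates are all positive and have product 1. Its *degree* is $[\mathbb Q(\lambda):\mathbb Q]$.

### 1.2 Literature Review

The leader–follower model is due to Tanner [2]. Grone, Merris and Sunder [3] proved that an integer Laplacian eigenvalue $\lambda>1$ of a tree is simple. The reason is that $\det\boldsymbol L_B=1$, and the same argument shows that a multiple eigenvalue is a unit. Saito and Woei [4] explained why $(3\pm\sqrt5)/2$ often has large multiplicity. Akbari, van Dam and Fakharan [5] determined the trees in which a non-integer eigenvalue has nearly the largest possible multiplicity.

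The closest work concerns adjacency matrices. Salez [6] proved that every totally real algebraic integer is an adjacency eigenvalue of a tree. We borrow his idea of forming the additive monoid of branch values and proving that it is a group. Schaeffer [7] introduced the least height of a tree with a given adjacency eigenvalue and studied the numbers of height 2.

We determine the worst-case depth for multiple Laplacian eigenvalues exactly, in every degree $d\ge51$. We know of no earlier bound for this depth in terms of the degree.

### 1.3 Preliminary Results

**Proposition 1** (see [1, Proposition 1])

A network is controllable under a leader set if and only if no eigenvector of $\boldsymbol L$ vanishes on that set.

The eigenvalue of such an eigenvector is called an *uncontrollable mode*. Besides standard facts on $p$-adic fields, we need Weil's bound for Kloosterman sums.

**Proposition 2** [10, Theorem 5.45]

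If $\chi$ is a nontrivial additive character of $\mathbb F_q$ and $\alpha,\beta\in\mathbb F_q^\times$, then $\big|\sum_{z\ne0}\chi(\alpha z+\beta/z)\big|\le2\sqrt q$.

Section 2 defines critical depth and reduces its study to one prime at a time. Section 3 proves the two bounds. Section 4 gives examples, and Section 5 concludes.

## 2. Critical Depth

### 2.1 A New Definition

**Definition 1**

The *critical depth* $\kappa(\lambda)$ of a real number $\lambda$ is the least $k$ such that some $k$-distant tree has a CS that is induced by $\lambda$ and is disjoint from the spine. If there is no such $k$, then $\kappa(\lambda)=\infty$.

Thus $\kappa(\lambda)$ is the least $k$ at which $\lambda$ can be an uncontrollable mode although all spine vertices are leaders.

### 2.2 Arithmetic Characterization

Throughout the paper,
$$c=1-\lambda,\qquad \varphi(z)=1-1/z .$$
Let $A_0=\{0\}$. Let $A_{k+1}$ consist of all finite sums, including the empty sum, of numbers $\varphi(z)$ with $z\in c+A_k$ and $z\neq0$. By induction, $A_k\subseteq A_{k+1}$.

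**Theorem 1**

For $k\ge1$ the following are equivalent.

(a) $\kappa(\lambda)\le k$.

(b) $\lambda$ is a multiple Laplacian eigenvalue of some $k$-distant tree.

(c) $\lambda$ is an uncontrollable mode of some $k$-distant tree whose only leader is an end of the spine.

(d) $-c\in A_{k-1}$.

**Proof** Each of (a) and (b) gives an eigenvector vanishing at an end of the spine, so each implies (c).

Assume (c). Let $v_1,v_2,\dots$ be the spine and let $\boldsymbol y$ be a $\lambda$-eigenvector with $y_{v_1}=0$. Take the least $i$ such that $\boldsymbol y$ is nonzero at $v_i$ or somewhere on a branch at $v_i$. Then $y_{v_i}=0$; for $i>1$ this follows from the eigenvalue equation at $v_{i-1}$. Hence $\lambda$ is an eigenvalue of $\boldsymbol L_B$ for a branch $B$ at $v_i$.

Apply Gaussian elimination to $\boldsymbol L_B-\lambda \boldsymbol I$ from the leaves upwards, as in [8]. The pivots are
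$$z_v=c+\sum_{w\text{ a child of }v}\varphi(z_w).\tag{1}$$
The matrix is singular, so a zero pivot is reached. It lies in $c+A_{k-1}$, which gives (d).

Assume (d). Unfolding the definition of $A_{k-1}$ gives a rooted tree $B$ with at most $k$ levels in which only the root has pivot zero. Put $y=1$ at the root and $y_w=y_v/z_w$ for each child $w$ of a vertex $v$. By (1), this is a nowhere zero $\lambda$-eigenvector of $\boldsymbol L_B$.

Join the roots of three copies of $B$ to the middle vertex of a path on $2k+1$ vertices. The resulting tree is $k$-distant, with this path as its spine. The vector equal to $\boldsymbol y$ on one copy, $-\boldsymbol y$ on another and zero elsewhere is a $\lambda$-eigenvector. So any two copies form a PCS, and (a) and (b) follow. ∎

**Remark 1**

At $\lambda=0$ all pivots in (1) equal 1. So $\boldsymbol L_B$ is a positive definite integer matrix of determinant 1, and $\kappa(\lambda)<\infty$ forces $\lambda$ to be a totally positive unit.

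Clearly $\kappa(\lambda)=1$ if and only if $\lambda=1$. For $\lambda\ne1$, the condition $-c\in A_1$ says that $\lambda^2-(j+2)\lambda+1=0$ for some integer $j\geq1$. Hence $\kappa(\lambda)=2$ exactly for the totally positive units of degree 2.

### 2.3 Reduction to One Prime

From now on, $\lambda$ is a totally positive unit of degree $d\ge3$, and $K=\mathbb Q(\lambda)$.

**Lemma 1**

For $k\ge4$, the set $A_k$ is an additive group and spans $K$ over $\mathbb Q$.

**Proof** Put $g_0=\varphi(c)=\lambda/(\lambda-1)$ and $t=(\lambda-1)^2/\lambda$. Since $d\ge3$, the number $t$ is irrational. So $c+jg_0=g_0(j-t)\ne0$ for integers $j\ge0$, and $A_2$ contains
$$g_j=\varphi(c+jg_0)=1+\frac{\lambda-1}{\lambda^2-(j+2)\lambda+1}.\tag{2}$$
The identities
$$\frac{g_0-g_1}{g_1-g_2}=1-\frac2t,\qquad \frac{g_1}{g_0}=1+\frac1{\lambda(t-1)}$$
show that $A_2$ is not contained in $bK'$ for any $b\in K$ and any proper subfield $K'$.

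Fix an embedding $\sigma:K\to\mathbb R$ and put $x=\sigma(\lambda)$. Since $\sigma(g_j)\to1$, the map $\sigma$ takes a positive value on $A_3$. It also takes a negative value there. If $x<1$, use $g_0$. If $x>1$, use $\varphi(c+\lfloor x\rfloor g_j)$ with $j$ large, noting that $1-x+\lfloor x\rfloor\in(0,1)$.

Choose $b\in A_3$ with $\sigma(b)<0$. Choose $a_0,\dots,a_r\in A_3$ with the same rational span as $A_3$ and with $\sigma(a_r)>0$. For a large integer $N$, the element $a=\sum N^ia_i\in A_3$ has $\sigma(a)>0$ and avoids the finitely many subspaces $bK'$. Thus $\mathbb Q(a/b)=K$.

The number $\sigma(a/b)$ is negative and irrational. By Kronecker's theorem there are nonzero elements $z=c+ia+jb$, with integers $i,j\to+\infty$, for which $\sigma(z)$ tends to zero from either prescribed side. For every embedding $\tau\ne\sigma$,
$$\tau(z)=i\,\tau(b)\big(\tau(a/b)-\sigma(a/b)\big)+O(1),$$
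so $|\tau(z)|\to\infty$. Hence the $\sigma$-coordinate of $\varphi(z)\in A_4$ tends to $+\infty$ or to $-\infty$, as we choose, while its other coordinates tend to 1.

It follows that the convex cone generated by $A_4$ in $K\otimes\mathbb R=\mathbb R^d$ is dense, and therefore equals $\mathbb R^d$. In particular $A_4$ spans $K$. Let $y\in A_k$. By Carathéodory's theorem, $-y$ is a nonnegative combination of linearly independent elements of $A_4$, and the coefficients must be rational. So $-Ny\in A_4$ for some integer $N\ge1$, and $-y=-Ny+(N-1)y\in A_k$. ∎

Let $\mathfrak p$ be a prime of $K$ above $p$, and let $M_k$ be the closure of $A_k$ in the completion $K_{\mathfrak p}$. The nonnegative integers are dense in $\mathbb Z_p$, so $M_k$ is a $\mathbb Z_p$-module. By continuity, $\varphi(z)\in M_{k+1}$ for every nonzero $z\in c+M_k$.

**Definition 2**

The *local depth* $k_{\mathfrak p}$ is the least $k$ with $c\in M_k$.

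By Theorem 1, $\kappa(\lambda)\ge k_{\mathfrak p}+1$. The next theorem is a near converse.

**Theorem 2**

Let $h\ge5$. Suppose that $k_{\mathfrak p}\le h$ for all $\mathfrak p$, with equality for at most one $\mathfrak p$ above each rational prime. Then $\kappa(\lambda)\le h+1$.

**Proof** Fix $p$, and let $\widehat A_k$ be the closure of $A_k$ in $\prod_{\mathfrak p\mid p}K_{\mathfrak p}$. For $k\ge4$ it is an open subgroup, by Lemma 1. Its projection to $K_{\mathfrak p}$ is then an open, hence closed, subgroup, and so equals $M_k$.

Suppose that $k_{\mathfrak p}\le h-1$. Then the open set $c+\widehat A_{h-1}$ contains a point with $\mathfrak p$-coordinate zero. So it contains $(\varepsilon,z')$ for all small $\varepsilon\in K_{\mathfrak p}$, where $z'$ is fixed and has no zero coordinate. Applying $\varphi$ and subtracting gives $(1/\varepsilon-1/\varepsilon',0)\in\widehat A_h$ for all small nonzero $\varepsilon,\varepsilon'$. Thus $\widehat A_h$ contains the whole factor $K_{\mathfrak p}$.

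At most one factor remains, and the projection of $\widehat A_h$ to it contains $c$. Hence $c\in\widehat A_h$.

Let $\Lambda\subseteq A_h$ be the group generated by a basis of $K$. Then $c-a\in K\cap(\Lambda\otimes\mathbb Z_p)$ for some $a\in A_h$. So $Nc\in A_h$ for some $N$ prime to $p$. As $p$ was arbitrary, the ideal $\{N\in\mathbb Z:Nc\in A_h\}$ is $\mathbb Z$. Now apply Theorem 1. ∎

## 3. Uncontrollable Modes of $k$-distant Trees

### 3.1 An Obstruction at the Prime 2

**Lemma 2**

Consider a field of characteristic 2 with a derivation and an element $x$ such that $x'=1$. Then
$$\mathcal D=\{G:\ G'=G^2/x^2\}$$
is an additive group. If $G\in\mathcal D$ and $Z=1+x+G$, then
$$Z'=(Z+1)^2/x^2.\tag{3}$$
Moreover $Z\ne0$ and $\varphi(Z)\in\mathcal D$.

**Proof** Squaring is additive, so $\mathcal D$ is a group. We have $Z'=1+G^2/x^2=(x+G)^2/x^2$. This is (3), and it excludes $Z=0$. Finally, $\varphi(Z)'=Z'/Z^2=\varphi(Z)^2/x^2$. ∎

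By (3), a pivot has only simple zeros modulo 2. This limits how fast a tree can amplify a multiple of 2, and it is the source of the lower bound.

**Lemma 3**

Suppose that $K_{\mathfrak p}/\mathbb Q_2$ is totally ramified of degree $e\ge3$, with ring of integers $O$, and that $u=\lambda-1$ is a uniformizer.

(a) We have $\kappa(\lambda)\ge\lceil e/2\rceil+1$.

(b) If $e$ is odd and $u^e+2u+2\in4O$, then $\kappa(\lambda)\ge(e+5)/2$.

**Proof** Use Lemma 2 in $\mathbb F_2((X))$, with $x=1+X$. For $G\in\mathcal D$, the series $H=G/x^2=\sum h_iX^i$ satisfies $H'=H^2$. That is, $h_{2i+1}=h_i$ for all $i$. This rules out a lowest term with $i\le-2$, and it gives $h_1=h_0$. Multiplying by $x^2=1+X^2$, we obtain
$$G=\sum_{i\ge-1}\gamma_iX^i,\qquad \gamma_{-1}+\gamma_0+\gamma_1=0.\tag{4}$$

For any series $G=\sum_{i\ge-1}\gamma_iX^i$, put $[G]=\sum\gamma_iu^i$, with digits $\gamma_i\in\{0,1\}$. This map is additive modulo $u^{e-1}O$, and it induces a ring homomorphism $\mathbb F_2[[X]]\to O/u^eO$.

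For $y\in u^{-1}O$, let $\theta(y)\in\mathbb F_2$ be the sum of the digits of $y$ at $u^{-1},u^0,u^1$. The map $\theta$ is additive because $e\ge3$. It vanishes on $u^2O$ and, by (4), on $[\mathcal D]$. However, $\theta(-c)=\theta(u)=1$.

Put $r_k=e+1-2k$. Define the additive groups
$$\mathcal E_k=u^{r_k}O\ \text{ in case (a)},\qquad \mathcal E_k=\mathbb Zu^{r_k}+u^{r_k+2}O\ \text{ in case (b)}.$$
We claim that
$$A_k\subseteq[\mathcal D]+\mathcal E_k\qquad\text{whenever } k\ge1\text{ and } r_k\ge2.\tag{5}$$
The set $A_1$ consists of multiples of $1+1/u=[\varphi(X)]$, and $\varphi(X)\in\mathcal D$. Also $2(1+u)/u\in\mathcal E_1$; in case (b) this follows from the assumed congruence. So (5) holds for $k=1$.

Assume (5) for $k$, and write $r=r_k$, so that $2\le r\le e-1$. Let $z=-u+[G]+\varepsilon$ with $G\in\mathcal D$ and $\varepsilon\in\mathcal E_k$. Put $Z=X+G$. Since $2u\in\mathcal E_k$, we can write $z=[Z]+\eta$ with $\eta\in\mathcal E_k$.

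By (3) and (4), the order $s$ of $Z$ is $-1$, $0$ or $1$. As $r>s$, both $[Z]$ and $z$ have order $s$ in $u$. Inverting $X^{-s}Z$ modulo $u^e$ gives $\varphi([Z])\equiv[\varphi(Z)]\pmod{u^{e-1}O}$. Therefore
$$\varphi(z)\equiv[\varphi(Z)]+\Delta\pmod{u^rO},\qquad \Delta=\frac{\eta}{[Z]^2\,(1+\eta/[Z])}.\tag{6}$$

In case (a) we have $\Delta\in u^{r-2}O$. Summing values of the form (6) completes the induction. By (5), $\theta$ vanishes on $A_k$ for $k\le(e-1)/2$, and Theorem 1 gives (a).

In case (b), $r$ is even. We have $\Delta\in u^rO$ unless $s=1$ and $\eta\in u^r(1+u^2O)$. In that remaining situation $[Z]^2\in u^2(1+u^2O)$, because $2\in u^2O$. There are two possibilities.

* If $r\ge4$, then $\Delta\in u^{r-2}(1+u^2O)\subseteq\mathcal E_{k+1}$. This completes the induction for (5).
* If $r=2$, then $\Delta\equiv1+u\pmod{u^2O}$, so $\theta(\Delta)=0$.

The value $r=2$ occurs at $k=(e-1)/2$. Hence (6) shows that $\theta$ vanishes even on $A_{(e+1)/2}$. Theorem 1 gives (b). ∎

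**Theorem 3**

For every $d\ge3$ there is a totally positive unit of degree $d$ with $\kappa(\lambda)\ge\lceil d/2\rceil+2$.

**Proof** Let $e$ be the largest odd integer with $e\le d$. For a large multiple $N$ of 8, put
$$f_0(x)=(x-1)^{d-e}\big((x-1)^e+2(x-1)+2\big),$$
$$f(x)=x\prod_{i=1}^{d-1}(x-iN)+f_0(x)-x^d .$$
Then $f$ is monic, $f\equiv f_0\pmod 8$ and $f(0)=(-1)^d$. As $N\to\infty$, the polynomial $N^{-d}f(Nx)$ tends to $x\prod_{i=1}^{d-1}(x-i)$. So $f$ has $d$ real roots, at least $d-1$ of them positive. Their product is 1, so all are positive.

The 2-adic Newton polygon of $f(1+u)$ has a segment of length $e$ and slope $-1/e$. This gives an Eisenstein factor of degree $e$ over $\mathbb Q_2$. If $f$ were reducible over $\mathbb Q$, it would therefore have a rational root, necessarily 1. But $f(1)\ne0$ for large $N$. So a root $\lambda$ of $f$ is a totally positive unit of degree $d$.

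In the completion belonging to the Eisenstein factor, $u=\lambda-1$ is a uniformizer and $u^{d-e}(u^e+2u+2)\in8O$. Hence $u^e+2u+2\in4O$. Lemma 3(b) gives $\kappa(\lambda)\ge(e+5)/2=\lceil d/2\rceil+2$. ∎

### 3.2 The Recursion over a Finite Field

For the upper bound, we first find a pivot that vanishes modulo $\mathfrak p$. In this subsection only, $\lambda$ is a nonzero element with $\mathbb F_p(\lambda)=\mathbb F_q$, where $q=p^n$. Put $W_0=\{0\}$, and let $W_{k+1}$ be the $\mathbb F_p$-span of the $\varphi(z)$ with $0\ne z\in c+W_k$. These subspaces increase with $k$.

**Lemma 4**

(a) We have $c\in W_{\lceil n/2\rceil+2}$.

(b) If $n\ge11$, then $W_{\lceil n/2\rceil+1}=\mathbb F_q$.

**Proof** Write $W=W_k$ and $Q=|W|$. The polynomial $\Phi(X)=\prod_{w\in W}(X-w)$ is additive, of the form $\sum a_iX^{p^i}$ with $a_0\ne0$. The coset $y+W$ is the set of roots of $\Phi(X)-\Phi(y)$.

*Step 1: if $W_{k+1}=W$, then $c\in W$.* Otherwise inversion maps $c+W$ into, and hence onto, $1+W$. The sum of the inverses of the elements of $c+W$ is $a_0/\Phi(c)\ne0$. The sum of the elements of $1+W$ is zero if $Q\ge3$. So $Q\le2$.

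Also $1\in c+W$, since $1$ is its own inverse, and so $\lambda\in W$. Thus $p=Q=2$ and both cosets equal $\{1,c\}$. Then $c^2=1$, which gives $\lambda=0$, a contradiction.

*Step 2: if $W_{k+1}=W$ and $Q\ge8$, then $W=\mathbb F_q$.* By Step 1, $c\in W$, so inversion maps $W\setminus\{0\}$ into $1+W$. We first show that $1\in W$. For odd $p$ this follows from $\varphi(z)+\varphi(-z)=2$.

Suppose that $p=2$ and $1\notin W$. Then $1+W$ consists of the $Q-1$ inverses and one further element $y\ne0$. Let $e_1,e_2$ be the first two elementary symmetric functions of the inverses. These inverses are the roots of $\sum a_iX^{Q-2^i}$, so $e_2=0$. The polynomial $\Phi(X)-\Phi(1)$ has no terms of degree $Q-1$ or $Q-2$, so $e_1+y=0$ and $e_2+ye_1=0$. Hence $y=0$, a contradiction.

Thus $W\setminus\{0\}$ is closed under inversion. We finish as Mattarei [9] does. The polynomials $\Phi(X)/X$ and $X^Q\Phi(1/X)$ are proportional, and comparing exponents gives $\Phi=X^Q+a_0X$. Since $\Phi(1)=0$, we get $W=\mathbb F_Q$. This field contains $c$, so it is $\mathbb F_q$.

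*Step 3: if $Q\ge2\sqrt q$, then $W_{k+1}=\mathbb F_q$.* Otherwise some character $y\mapsto\chi(\beta y)$ with $\beta\ne0$ is trivial on $W_{k+1}$. All terms of
$$\Sigma=\sum_{0\ne z\in c+W}\chi(\beta/z)$$
are then equal, so $|\Sigma|\ge Q-1\ge2\sqrt q-1$. Now expand the indicator function of $c+W$ in the $q/Q$ characters that are trivial on $W$. The trivial character contributes the complete sum $-1$, and Proposition 2 bounds the others. Hence
$$|\Sigma|\le\frac Qq\Big(1+\Big(\frac qQ-1\Big)2\sqrt q\Big)=2\sqrt q-(2\sqrt q-1)\frac Qq<2\sqrt q-1,$$
a contradiction.

*Proof of (a).* By Step 1, the dimension grows at each step until $c$ is reached. So either $c\in W_{\lceil n/2\rceil+1}$, or this space has at least $p\sqrt q$ elements and Step 3 applies.

*Proof of (b).* For odd $p$, the space $W_2$ contains $g_0,g_1,g_2$ from (2). As rational functions, they have reduced denominators $\lambda-1$, $\lambda^2-3\lambda+1$ and $\lambda^2-4\lambda+1$. For $p=2$, the space $W_3$ contains $g_0$, $g_1$, $\varphi(c+g_1)$ and $\varphi(c+g_0+g_1)$, which are
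$$\frac{\lambda}{\lambda+1},\qquad\frac{\lambda^2}{\lambda^2+\lambda+1},\qquad\frac{\lambda^3+\lambda}{\lambda^3+\lambda^2+1},\qquad\frac{\lambda^4}{\lambda^4+\lambda^3+1}.$$
In both cases the denominators are pairwise coprime. So a nontrivial $\mathbb F_p$-combination is a nonzero rational function, and its numerator has degree at most $10<n$. The listed elements are therefore independent.

Step 2 now gives $\dim W_k\ge\min\{n,k+1\}$ for $k\ge3$. Apply Step 3 with $k=\lceil n/2\rceil$. ∎

### 3.3 From a Small Pivot to a Zero Pivot

We return to a completion $E=K_{\mathfrak p}$, with valuation $\nu$. In this subsection we assume that
$$-u\in c+M_k,\qquad u\ne0,\qquad \nu(u)>0.\tag{7}$$
Fix a subfield $E_0\subseteq E$ that is unramified over $\mathbb Q_p$. Let $O_0$ be its ring of integers, and put $s=[E:E_0]$.

A *monomial* is a number $p^iu^{-j}$ with $i,j\in\mathbb Z$. It is *basic* if $0\le j<s$ and its valuation is positive. Let $J$ be the $O_0$-span of all monomials of positive valuation. This is a submodule of the ring of integers of $E$, so it is finitely generated and closed. It is also closed under multiplication, and hence $1+J$ is a multiplicative group.

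We shall repeatedly use the following observation. If $a\in M_h$, $0\ne z\in c+M_h$ and $a/z\in J$, then
$$\varphi(z+a)-\varphi(z)=\frac a{z(z+a)}\ \in\ M_{h+1}\cap az^{-2}(1+J).\tag{8}$$

**Lemma 5**

Let $h\ge k$, and let $\Omega\subseteq O_0^\times$ span $O_0/pO_0$ over $\mathbb F_p$. If $M_h$ meets $\omega\mu(1+J)$ for every $\omega\in\Omega$ and every basic monomial $\mu$, then $c\in M_h$.

**Proof** Let $\sum_{i=0}^s\gamma_iX^{s-i}$, with $\gamma_0=1$, be the characteristic polynomial of $u$ for $E/E_0$. All its roots have valuation $\nu(u)$. So $\nu(\gamma_i)\ge i\nu(u)$, with equality for $i=s$. Every term on the right of
$$1=-\sum_{i=1}^{s}\gamma_iu^{-i},\qquad 1=-\sum_{i=1}^{s}\frac{\gamma_{s-i}}{\gamma_s}u^{i}$$
is therefore an $O_0$-multiple of a monomial of nonnegative valuation.

Multiply a monomial $p^iu^{-j}$ by the first identity if $j<0$, and by the second if $j\ge s$, and repeat this on the resulting terms. The process ends with all exponents in the range $0\le j<s$, and it never lowers a valuation.

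Let $\delta$ be the least positive valuation of a monomial. Let $I_t$ be the $O_0$-span of the monomials of valuation at least $t$. We have shown that, for $t\ge\delta$, the module $I_t$ is spanned by the basic monomials it contains. Since $\Omega$ spans $O_0$ over $\mathbb Z_p$, the hypothesis gives $I_t\subseteq M_h+I_{t+\delta}$.

As $M_h$ is closed, iteration gives $J=I_\delta\subseteq M_h$. In particular $u\in M_h$, and (7) gives $c\in M_h$. ∎

**Lemma 6**

For every basic monomial $\mu$, the module $M_h$ meets $\mu(1+J)$ in each of the following cases:

(a) $h=k+\lceil s/2\rceil+1$;

(b) $p$ is odd and $h=k+5+\lfloor(s-1)/8\rfloor$.

**Proof** (a) We have
$$b_1=\varphi(-u)=\frac{1+u}{u}\in M_{k+1},\qquad b_2=\varphi(b_1-u)=\frac{1-u^2}{1+u-u^2}\in M_{k+2}.$$
Write $\mu=p^iu^{-j}$; then $i\ge1$. We show by induction on $j$ that
$$M_{k+2+\lfloor j/2\rfloor}\ \text{ meets }\ \mu(1+J).\tag{9}$$
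For $j=0$ use $p^ib_2$, and for $j=1$ use $p^ib_1$. For $j\ge2$, take $a\in\mu u^2(1+J)$ from the induction hypothesis and apply (8) with $z=-u$. Since $j\le s-1$, part (a) follows.

(b) Put $U_r=u^r(1+u\mathbb Z_p[u])$. The module $M_{k+2}$ contains $b_2\in U_0$. It also contains
$$\frac{\varphi(-u-b_1)-\varphi(-u+b_1)}2=\frac12\Big(\frac u{1+u+u^2}+\frac u{1+u-u^2}\Big)\in U_1 .$$
For $z=b_1-u\in U_{-1}$ and $a\in U_r$ with $r\ge0$, the element in (8) lies in $U_{r+2}$. Hence $M_{k+4}$ meets each of $U_1,U_2,U_3,U_4$. Adding suitable $\mathbb Z_p$-multiples of these four elements to $-u$, in this order, gives an element $z_*\in(c+M_{k+4})\cap U_4$.

For $j\le7$, (9) shows that $M_{k+5}$ meets $\mu(1+J)$. For $j\ge8$, apply (8) with $z=z_*$ and $a\in\mu u^8(1+J)$. By induction, $M_{k+5+\lfloor j/8\rfloor}$ meets $\mu(1+J)$. ∎

### 3.4 Main Theorems

**Theorem 4**

If $m=[K_{\mathfrak p}:\mathbb Q_p]$, then $k_{\mathfrak p}\le\max\{\lceil m/2\rceil+1,\,26\}$.

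**Proof** The minimal polynomial of $\lambda$ over $\mathbb Q_p$ has degree $m$. It reduces modulo $p$ to $\pi^\ell$, where $\pi$ is irreducible of some degree $n$, and $m=n\ell$. The ring $R=\mathbb Z_p[\lambda]$ is complete and local, with maximal ideal $\mathfrak m$ and residue field $\mathbb F_q$, $q=p^n$. The residue of the unit $\lambda$ is nonzero and generates $\mathbb F_q$, so Lemma 4 applies to it.

Put $N_0=\{0\}$, and let $N_{k+1}$ be the $\mathbb Z_p$-span of the $\varphi(z)$ with $z\in(c+N_k)\cap R^\times$. By induction, $N_k\subseteq R\cap M_k$, and $N_k$ reduces onto $W_k$.

Whenever the residue of $c$ lies in $W_k$, we can therefore choose $u\in\mathfrak m$ with $-u\in c+N_k$. By Lemma 4(a), this is possible for some $k\le(n+5)/2$. If $u=0$, then $k_{\mathfrak p}\le k$, which is stronger than the bounds derived from $u$ below. So we may assume (7).

*Case 1: $p=2$ and $n=1$.* Here $c\in\mathfrak m$, so we take $k=0$. Lemmas 5 and 6(a), with $E_0=\mathbb Q_2$ and $\Omega=\{1\}$, give $k_{\mathfrak p}\le\lceil m/2\rceil+1$.

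*Case 2: $\ell=1$ and $n\ge11$.* Here $\mathfrak m=pR$. Lemma 4(b) and Nakayama's lemma give $N_{\lceil m/2\rceil+1}=R$, and $c\in R$.

*Case 3: $p$ is odd and Case 2 does not apply.* Lemmas 5 and 6(b), with $E_0=\mathbb Q_p$ and $\Omega=\{1\}$, give
$$k_{\mathfrak p}\le\frac{n+5}2+5+\frac{m-1}8 .$$
If $\ell=1$, then $m=n\le10$ and the right side is less than 14. If $\ell\ge2$, it is at most $(3m+59)/8$. This is less than 27 for $m\le50$, and at most $m/2+1$ for $m\ge51$.

*Case 4: $p=2$, $n\ge2$, and Case 2 does not apply.* Let $E_0\subseteq E$ be the unramified extension of $\mathbb Q_2$ of degree $n$, so that $s=\ell$. By Hensel's lemma, $O_0\subseteq R$. We claim that $R=O_0[u]$.

Let $S$ be the localization of $\mathbb F_2[x]$ at $\pi$, so that $R/2R=S/\pi^\ell S$. By Lemma 2 and induction, every element of $N_k$ is represented modulo 2 by some $G\in S\cap\mathcal D$. Thus $-u$ is represented by an element $Z=1+x+G\in\pi S$. By (3), $Z'\equiv x^{-2}\not\equiv0\pmod\pi$, so $Z$ generates $\pi S$. Hence $\mathfrak m=(2,u)$, and the claim follows by successive approximation.

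Consequently every $z\in R^\times$ lies in $\omega(1+J)$ for some $\omega\in O_0^\times$ with the same residue as $z$. So applying (8) with such a pivot $z$ multiplies an element of $J$ by $\omega^{-2}$, up to a factor in $1+J$, at the cost of one level.

Suppose that $n\ge11$, so that $\ell\ge2$. Take $k=\lceil n/2\rceil+1$. By Lemma 4(b), the set $c+N_k$ contains elements of every nonzero residue, and their inverse squares cover $\mathbb F_q^\times$. So Lemma 6(a), followed by one application of (8), gives the hypothesis of Lemma 5. Hence
$$k_{\mathfrak p}\le\frac{n+3}2+\frac{\ell+3}2+1\le\frac{n\ell}2,$$
where the last inequality holds because $(n-1)(\ell-1)\ge9$.

Suppose instead that $2\le n\le10$. Then $c\in R^\times$. The residue of $c^{-2}$ generates the field $\mathbb F_q$, so its powers with exponents $0,\dots,n-1$ form a basis. After Lemma 6(a), apply (8) up to $n-1$ times with $z=c$. Lemma 5 gives
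$$k_{\mathfrak p}\le\frac{n+5}2+\frac{\ell+3}2+n-1=\frac{3n+\ell+6}2 .$$
This is at most 26 if $\ell\le16$. If $\ell\ge17$, it is at most $n\ell/2$, because $(n-1)(\ell-3)\ge9$. ∎

**Theorem 5**

Every totally positive unit $\lambda$ of degree $d$ satisfies
$$\kappa(\lambda)\le\max\{\lceil d/2\rceil+2,\ 28\}.$$
For every $d\ge51$, the largest critical depth of a totally positive unit of degree $d$ is exactly $\lceil d/2\rceil+2$.

**Proof** By Remark 1 we may assume that $d\ge3$. Put $h=\max\{\lceil d/2\rceil+1,27\}$. Theorem 4 gives $k_{\mathfrak p}\le h$ for every $\mathfrak p$.

The local degrees above a rational prime sum to $d$, so all but at most one of them satisfy $m\le d/2$. For these, either $m=1$ or $\lceil m/2\rceil+1\le m\le d/2$. In both situations Theorem 4 gives $k_{\mathfrak p}\le h-1$.

Theorem 2 now yields $\kappa(\lambda)\le h+1$. For $d\ge51$ this bound equals $\lceil d/2\rceil+2$, and Theorem 3 shows that it is attained. ∎

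## 4. Examples

### 4.1 Two Cubic Units

The polynomial $x^3-5x^2+6x-1$ is the characteristic polynomial of $\boldsymbol L_B$ for a pendant path on three vertices. By Remark 1, its roots have critical depth exactly 3.

The polynomial $x^3-7x^2+9x-1$ has one root in each of $(0,1)$, $(1,2)$ and $(2,6)$, so its roots are also totally positive units. The substitution $x=1+u$ gives the Eisenstein polynomial $u^3-4u^2-2u+2$, which is congruent to $u^3+2u+2$ modulo 4. By Lemma 3(b), these roots are never multiple eigenvalues of a 3-distant tree, whatever its size.

### 4.2 Eigenvalues of Paths

Let $d\ge4$ be a power of 2, and let $\lambda=2-2\cos\frac{\pi}{3d}$. This is the algebraic connectivity of the path on $3d$ vertices. With $\zeta=e^{\pi i/(3d)}$, we have
$$\lambda=(1-\zeta)(1-\zeta^{-1}),\qquad \lambda-1=-\frac{1+\zeta^3}{\zeta(1+\zeta)} .$$
Both $\zeta$ and $-\zeta$ have order $6d$, which is not a prime power, so $1\pm\zeta$ are units. Thus $\lambda$ is a totally positive unit of degree $d$.

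Since $-\zeta^3$ has order $2d$, the 2-adic valuation of $\lambda-1$ is $1/d$ times that of 2. Lemma 3(a) and Theorem 5 give
$$d/2+1\le\kappa(\lambda)\le\max\{d/2+2,\ 28\}.$$
So this number occurs as a simple eigenvalue of a path, but it cannot occur twice in any $(d/2)$-distant tree.

## 5. Conclusion

We have measured how deep the branches of a tree must be to hide an eigenvalue from leaders on the spine. For each $k\ge28$, every totally positive unit of degree at most $2k-4$ induces a PCS off the spine of some $k$-distant tree, and some totally positive unit of degree $2k-3$ does not. The extremal units that we construct owe their depth to ramification at the prime 2.

Two questions remain. For $3\le d\le50$, we have shown only that the largest critical depth lies between $\lceil d/2\rceil+2$ and 28. Also, our PCSs may contain smaller PCSs induced by other eigenvalues, so we have not determined which units induce an MPCS.
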